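\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\mbH{{\mathbb H}}
\def\maH{{\mathcal H}}
\def\maG{{\mathcal G}}
\def\maX{{\mathcal X}}
\def\maU{{\mathcal U}}
\def\maP{{\mathcal P}}
\def\one{{\mathbf 1}}
\def\gre{{\mathbf e}}
\def\bi{{\mathsf i}}
\def\bo{{\mathsf o}}
\def\bmm{{\mathsf m}}
\def\bn{{\mathsf n}}

\begin{document}

\title[Greedy stabilizability of hypergraphs is undecidable]{Greedy stabilizability of the stochastic matching model on hypergraphs is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the stochastic matching model of Rahme and Moyal, items arrive one by one, and a group leaves as soon as its classes form a hyperedge of a given hypergraph. The hypergraph is called stabilizable if some i.i.d.\ input of full support and some such greedy policy make the system positive recurrent. For connected graphs this means being non-bipartite, and if idling is allowed it means that the incidence matrix has full row rank. We prove that for greedy policies, stabilizability is undecidable, even among (non-uniform) hypergraphs whose hyperedge sizes and degrees are bounded by an absolute constant and whose incidence matrix has full row rank. Moreover the non-stabilizable hypergraphs are not recursively enumerable, so no effective list of obstructions can be complete.
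\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Stochastic matching models describe systems in which requests wait for one another rather than for a server, as in organ exchange programs, assembly lines or ride sharing platforms. After the bipartite model of \cite{CKW09}, the model with single arrivals on a general compatibility graph was introduced in \cite{MM16}. It was extended by Rahme and Moyal \cite{RM21} to hypergraphs, so that items can be matched in groups of more than two. In both \cite{MM16} and \cite{RM21} the policies are \emph{greedy}: they choose among the groups that an incoming item completes, but they cannot decline to match.

The most basic question about such a system concerns the compatibility structure alone. A hypergraph is \emph{stabilizable} if at least one arrival distribution and one greedy policy make the model positive recurrent. A connected graph is stabilizable if and only if it is not bipartite \cite{MM16}. A large part of \cite{RM21} is a search for the analogous statement on hypergraphs (see also \cite{Rah21}). Several obstructions are found there, involving nodes of degree one, transversals, multipartite structures and cycles, whereas complete and certain almost complete $3$-uniform hypergraphs are shown to be stabilizable. No characterization is obtained, and the authors anticipate that further progress will have to be made one family at a time.

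The situation is now well understood when idling is permitted. Mathieu \cite{Mat26} and, independently, Nguyen and Bu\v{s}i\'c \cite{NB26} proved that a possibly idling policy can stabilize the system exactly when the arrival distribution is interior to the cone generated by the hyperedges; see \cite{CMVB} for graphs and \cite{NS19} for the policy underlying \cite{Mat26}. In that setting, a suitable arrival distribution exists if and only if the incidence matrix has full row rank. It is also shown in \cite{Mat26} that on some hypergraphs, all greedy policies fail on a part of this cone. This does not settle the question of \cite{RM21}, in which the arrival distribution can be chosen freely, and it leaves the rank condition as the natural candidate for an answer.

The purpose of this paper is to show that the rank condition is not the answer, and that no effective criterion is. We first give a hypergraph on twelve nodes, with an invertible incidence matrix, on which every greedy policy is unstable for \emph{every} arrival distribution. We then construct hypergraphs $\mbH_{a,b}$, indexed by the natural integers $a,b$ such that $2^a<3^b$. Each consists of a fixed core and of a chain with $a$ links of one kind and $b$ links of another. Our main result, Theorem \ref{thm:main}, states that
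\[
\mbH_{a,b}\mbox{ is stabilizable}\quad\Longleftrightarrow\quad 2^a3^{-b}>\theta^*,
\]
where $\theta^*$ is a non-computable real number. These hypergraphs satisfy the rank condition, and their degrees and hyperedge sizes are bounded by a (large) absolute constant. They are not uniform. It follows that stabilizability is undecidable, and that the list of obstructions begun in \cite{RM21} cannot be completed, even by an infinite recursively enumerable list.

Undecidability results for the stability of queueing systems go back to Gamarnik \cite{Gam02} and Gamarnik and Katz \cite{GK09}. In those works the input and the dynamics are part of the instance, and are designed so that the system simulates a counter machine. Here the instance is a bare hypergraph. The rates and the policy are chosen afterwards, so the construction has to withstand all of them, including rates of very different orders of magnitude. We therefore build hypergraphs that first force a stabilizing distribution to satisfy certain linear inequalities, and then force a stabilizing policy to find a word of small cost for a fixed probabilistic automaton. The automaton comes from the technique of Freivalds \cite{Fre81} and Condon and Lipton \cite{CL89}. The idea of closing an automaton into a loop, so that a threshold becomes a growth rate, is that of \cite{BT00}.

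Section \ref{sec:prelim} collects the notation and constructs the automaton. In Section \ref{sec:model} we recall the model and attach a hypergraph to any system of guarded linear moves. Section \ref{sec:Ncond} gives necessary conditions of stability, from which we derive non-stabilizable hypergraphs in Section \ref{sec:instable}. Stable systems are constructed in Section \ref{sec:stable}, which ends with the main theorem. Section \ref{sec:conclu} concludes.

\section{Preliminary}
\label{sec:prelim}

\subsection{General notation}
We write $\|\cdot\|$ for the $\ell^1$ norm, $|\cdot|$ for the Euclidean norm, $\gre_i$ for the vectors of the canonical basis and $\one_B$ for the indicator vector of a set $B$. Inequalities between vectors are coordinatewise, and $x^+$, $x^-$ are the positive and negative parts of $x$. A function $F$ is \emph{homogeneous} if $F(tx)=tF(x)$ for all $t\ge 0$. A real number is \emph{computable} if some algorithm approximates it to any prescribed accuracy.

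We need a chain rule for non-smooth functions, of the kind studied in \cite{BP21}.

\begin{definition}
Let $F:\R^m\to\R$ be Lipschitz and homogeneous. A \emph{slope} of $F$ is a bounded map $p:\{F>0\}\to\R^m$ such that for any Lipschitz path $x(\cdot)$, we have $(F\circ x)'(t)=p(x(t))\cdot x'(t)$ for almost every $t$ such that $F(x(t))>0$.
\end{definition}

\begin{lemma}
\label{lem:slope}
Let $F(x)=\min_{\pi\in\maP}\pi\cdot x$, with $\maP$ compact. Suppose that $p$ is bounded and that each $p(x)$ agrees, on the coordinates where $x$ is non-zero, with some $\pi\in\maP$ attaining the minimum at $x$. Then $p$ is a slope of $F$. If $p$ is defined in this way on all of $\R^m$, the chain rule holds regardless of the sign of $F$.
\end{lemma}

\begin{proof}
Let $x$ and $F\circ x$ be differentiable at $t$, and let $\pi$ attain the minimum at $x(t)$. The non-negative function $\pi\cdot x-F\circ x$ vanishes at $t$, so $(F\circ x)'(t)=\pi\cdot x'(t)$. Also, for almost every $t$, $x_j(t)=0$ implies $x'_j(t)=0$.
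\end{proof}

\subsection{Hypergraphs}
A hypergraph $\mbH=(V,\maH)$ consists of a finite set $V$ of nodes and a family $\maH$ of subsets covering $V$, the hyperedges. All our hypergraphs are \emph{simple} (no hyperedge contains another) and their hyperedges have at least two nodes. A hyperedge of size two is called a \emph{pair}. The \emph{rank} $r(\mbH)$ is the largest size of a hyperedge, and the \emph{degree} of a node is the number of hyperedges containing it. To avoid a second use of the word rank, we call $\mbH$ \emph{non-degenerate} if the vectors $\one_H$, $H\in\maH$, span $\R^V$.

\subsection{A probabilistic automaton}
Given matrices $M_s$ indexed by the letters of an alphabet, and a word $u=u_1\cdots u_n$, we set $M_u=M_{u_n}\cdots M_{u_1}$. The next lemma is a variation on the construction of \cite{Fre81,CL89}, for which see also \cite{Rot24}. We prove it because we need one fixed automaton.

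\begin{lemma}
\label{lem:automaton}
There exist a finite alphabet $\Sigma$, rational column-stochastic $k\times k$ matrices $(M_s)_{s\in\Sigma}$, a rational probability vector $\iota$ and a vector $f\in\{1,2\}^k$ such that
\[
\omega=\inf_{u\in\Sigma^*} f\cdot M_u\iota
\]
is a non-computable element of $(1,2)$.
\end{lemma}

\begin{proof}
Let $\xi=\sum_{n\in K}4^{-n}$, where $K\subset\{1,2,\dots\}$ is recursively enumerable and undecidable. Then $\xi$ is not computable. The set of binary words $b$ whose value $0.b$ is less than $\xi$ is recursively enumerable. Hence there is a non-deterministic counter machine that prints bits, and whose accepting runs print exactly these words \cite{Min67}.

We may let the counters range over $\Z$, the only operations on them being increments, decrements, and \emph{assertions} that a counter is null. Indeed, positivity can be checked with a spare counter: move one or more units to the spare counter, assert that the first counter is null, move some units back, and assert that the spare counter is null. We may also assume that the machine finishes by emptying all counters and asserting that they are null.

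Take the transitions of the machine as letters. Let $\mathcal L$ be the regular language of paths from the initial to the accepting control state, whether or not their assertions are true. For $u\in\mathcal L$ printing the word $b$, set
\[
P(u)=1+\frac{0.b}{4},\qquad Q(u)=\prod\frac{2^{n}+2^{-n}}{2}.
\]
The product runs over the assertions of $u$, and $n$ is the variation of the counter concerned since its previous assertion, or since the start. Set $P=Q=0$ outside $\mathcal L$. On $\mathcal L$ we have $Q(u)=1$ if all assertions are true, and $Q(u)\ge 5/4>P(u)$ otherwise. Therefore $\sup_{\mathcal L}P/Q=1+\xi/4$.

Both $P$ and $Q$ have the form $\varphi\cdot M_u\iota$, with non-negative rational data. For the factor of $Q$ due to one counter, take $\iota=(1/2,1/2)$ and $\varphi=(1,1)$. Use $\mathrm{diag}(2,1/2)$ for an increment, $\mathrm{diag}(1/2,2)$ for a decrement, the matrix with all entries $1/2$ for an assertion, and the identity otherwise. For $P$, start from $(1,1/4)$, let the printing of a bit $\beta$ act by $(x,t)\mapsto(x+\beta t/2,t/2)$, and output $x$. Products, including the product with the indicator of $\mathcal L$, are obtained by tensor products.

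Taking a direct sum, we get common $M_s$ and $\iota$, and two output vectors $\varphi_P,\varphi_Q$. Rescale these so that the $M_s$ are substochastic, $\iota$ is a probability vector and $\varphi_P+\varphi_Q\le1$. This multiplies $P(u)$ and $Q(u)$ by the same factor. Add three states, \emph{idle}, \emph{good} and \emph{bad}. The existing letters fix these states and send all missing mass to \emph{idle}. A new letter $\#$ fixes \emph{good} and \emph{bad}, and sends each old state $i$ to them with respective probabilities $\varphi_P(i)$ and $\varphi_Q(i)$. It redistributes all other mass, including that of \emph{idle}, according to $\iota$.

Each successive factor $u\#$ of a word feeds \emph{good} and \emph{bad} in the ratio $P(u):Q(u)$. So the mass of \emph{good} never exceeds $\sup_{\mathcal L}P/(P+Q)=(4+\xi)/(8+\xi)$, and the words $(u\#)^n$ approach this bound. Let $f$ equal $1$ on \emph{good} and $2$ elsewhere. Then $\omega=(12+\xi)/(8+\xi)$, which is not computable.
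\end{proof}

This automaton is fixed from now on, and we set
\[
\theta^*=1-1/\omega .
\]

\section{The model}
\label{sec:model}

\subsection{Stochastic matching model on a hypergraph}
We use the model $(\mbH,\Phi,\mu)$ of \cite{RM21}. One item arrives at each integer time. The classes of the items are i.i.d.\ with law $\mu$, a probability measure of full support on $V$. If the incoming item forms a hyperedge together with some stored items, one such group must leave immediately. Otherwise the item is stored. The \emph{admissible policy} $\Phi$ selects the group, as a possibly randomized function of the incoming class and of the ordered content of the buffer. Admissible policies are thus greedy by definition.

The \emph{class-content} $X_n\in\N^V$ counts the stored items of each class at time $n$. It belongs to the closed cone
\[
\maX=\{x\in\R_+^V:\mbox{ the support of $x$ contains no hyperedge}\}.
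\]
Every integer point of $\maX$ can be reached from $0$, by letting its items arrive. The next lemma shows that conversely, $0$ can be reached from every state.

\begin{lemma}
\label{lem:empty}
For any non-zero state $x$, some sequence of fewer than $r(\mbH)$ arrivals decreases $\|x\|$, whatever the choices of the policy.
\end{lemma}

\begin{proof}
Let $S$ be the support of $x$. Among the hyperedges meeting $S$, take $H$ with $H\setminus S$ of least cardinality, and let one item of each class of $H\setminus S$ arrive. A hyperedge included in $S\cup H$ meets $S$ by simplicity, so it contains $H\setminus S$ by minimality. The first matching thus occurs at the last arrival, and it removes all the new items and at least one old item.
\end{proof}

\subsection{Stability of the matching model}
The model is \emph{stable} if the buffer is a positive recurrent Markov chain, that is, if the return time to the empty buffer has finite mean. The hypergraph $\mbH$ is \emph{stabilizable} if $(\mbH,\Phi,\mu)$ is stable for some admissible $\Phi$ and some $\mu$.

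By a \emph{strategy} we mean a greedy rule of choice that may use the whole past. Strategies are easier to design than policies, and they suffice for our purpose.

\begin{lemma}
\label{lem:strategy}
Fix $\mbH$ and $\mu$. Suppose that there exist $C$ and $N_0$ such that from any state of norm $N\ge N_0$, some strategy and some stopping time $\tau\le CN$ achieve $\mathbb E\|X_\tau\|\le N/2$. Then $(\mbH,\Phi,\mu)$ is stable for a deterministic policy $\Phi$ that depends only on the class-content and the incoming class.
\end{lemma}

\begin{proof}
By repeating such rounds, we reach a state of norm less than $N_0$ from any state $x$ in mean time at most $2C\|x\|$. From there, by Lemma \ref{lem:empty}, the buffer empties within $r(\mbH)N_0$ steps with a probability bounded from below. If it does not, its size is bounded and we start again. So the infimum $I(x)$, over all strategies, of the mean hitting time of $0$ from $x$ is finite. Conditioning on the first step gives, for $x\ne0$,
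\[
I(x)\ge 1+\sum_{i\in V}\mu(i)\min_{x'}I(x'),
\]
where $x'$ ranges over the finitely many states that may follow $x$ upon an arrival of class $i$. The policy that selects a minimizer satisfies Foster's criterion \cite[\S5.1]{Bre99} with Lyapunov function $I$.
\end{proof}

\subsection{Guarded systems and their hypergraphs}
\label{subsec:guarded}

\begin{definition}
A \emph{guarded system} $\maG$ consists of a finite set $J$ of \emph{registers} and a finite set of \emph{moves}. A move $h$ has an \emph{effect} $w_h\in\Z^J$ and a non-zero vector of \emph{tests} $\sigma_h\in\{-1,0,1\}^J$. It \emph{tests} $j$ if $\sigma_{h,j}\neq0$, and it \emph{involves} $j$ if it tests $j$ or if $w_{h,j}\ne0$. It is \emph{enabled} at $y\in\R^J$ if $\sigma_{h,j}y_j\ge0$ for all tested $j$, and \emph{strictly enabled} if these inequalities are strict. A \emph{strict path} is a finite concatenation of segments $[y,y+\tau w_h]$, $\tau>0$, with $h$ strictly enabled on the whole closed segment.
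\end{definition}

\begin{definition}
\label{def:two}
The system $\maG$ is \emph{drainable} if there is a non-empty open set $U\subset\R^J$, every point of which is joined by strict paths to points arbitrarily close to $0$.

It is \emph{obstructed} if for every vector $d=-\sum_h\lambda_hw_h$ with all $\lambda_h>0$, there exist a Lipschitz homogeneous function $F$ that is positive somewhere, a slope $p$ of $F$ and $\kappa>0$ such that, whenever $F(y)>0$,
\[
p(y)\cdot d\ge\kappa\qquad\mbox{and}\qquad p(y)\cdot w_h\ge0\quad\mbox{for all $h$ enabled at $y$}.
\]
\end{definition}

We now attach a hypergraph $\mbH(\maG)$ to $\maG$. Each register $j$ receives four \emph{counters}: a main counter $(j,0)$ and auxiliary counters $(j,1),(j,2),(j,3)$. We consider the following family of integer vectors indexed by the counters.
\begin{itemize}
\item For each register $j$, three \emph{cleaning vectors}. They vanish outside the counters of $j$, where they equal
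\[
\alpha_1=(0,3,2,2),\qquad\alpha_2=(0,2,2,2),\qquad\alpha_3=(1,2,2,3).
\]
\item For each move $h$, a \emph{move vector} $v_h$. On the counters of each register $j$ involved in $h$ it equals
\[
\bigl(2\sigma_{h,j},\,-m,\,-m,\,-m+w_{h,j}+2\sigma_{h,j}\bigr),\qquad\mbox{where } m=|w_{h,j}|+4,
\]
and it vanishes elsewhere. The last three entries are at most $-2$.
\end{itemize}
Each counter $c$ has two sides $V_c^+$ and $V_c^-$. The sides are pairwise disjoint and their union is $V$. Each side contains one \emph{free node}. In addition, every vector $v$ of the family owns $|v_c|$ nodes on the side of $c$ given by the sign of $v_c$, called its \emph{ports}. Distinct members of the family own distinct ports. The hyperedges are:
\begin{itemize}
\item all pairs $\{i,i'\}$ with $i\in V_c^+$ and $i'\in V_c^-$, for all counters $c$;
\item for each vector $v$ of the family, the set $H_v$ of its ports, called a \emph{cleaning edge} or a \emph{move edge} accordingly.
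\end{itemize}
So $\mbH(\maG)$ is a disjoint union of complete bipartite graphs, together with pairwise disjoint larger hyperedges. No $H_v$ contains a pair, hence $\mbH(\maG)$ is simple.

Define linear maps on $\R^V$ by
\begin{gather*}
Z_c(x)=\sum_{i\in V_c^+}x_i-\sum_{i\in V_c^-}x_i,\\
\delta_j=(Z_{j,1},Z_{j,2},Z_{j,3}),\qquad Y_j=Z_{j,0}+Z_{j,2}-Z_{j,3}.
\end{gather*}
On $\maX$ at most one side of each counter is occupied, so $\|x\|=\|Z(x)\|$. By using free nodes only, we see that $Z$ takes every value on $\maX$. The map $Z$ vanishes on pairs, and $Z(\one_{H_v})=v$. Consequently,
\begin{equation}
\label{eq:Y}
Y(\one_H)=0\ \mbox{ for pairs and cleaning edges},\qquad Y(\one_{H_{v_h}})=-w_h .
\end{equation}
In words, matching the move edge of $h$ adds $w_h$ to $Y$, and pairs and cleaning edges leave $Y$ unchanged. The pairs span the kernel of $Z$, and $\alpha_1,\alpha_2,\alpha_3$ are linearly independent. Hence $\mbH(\maG)$ is non-degenerate as soon as the effects $w_h$ span $\R^J$.

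\subsection{The hypergraphs $\mbH_{a,b}$}
\label{subsec:family}
Let $a,b\in\N$ satisfy $\theta:=2^a3^{-b}<1$. Put $L=a+b$, with $\theta_i=2$ for $1\le i\le a$ and $\theta_i=1/3$ for $a<i\le L$. We define a guarded system $\maG_{a,b}$.

Its \emph{core} registers are grouped into \emph{banks}. The banks $\bi$ and $\bo$ have one register each. The banks $\bmm$, $\bn$, and one bank $s$ for each letter $s\in\Sigma$, have $k$ registers each. We write $y^q$ for the restriction of $y$ to the bank $q$. The banks are joined by arcs $e$ carrying matrices $\Gamma_e$:
\[
\bi\xrightarrow{\ \iota\ }\bmm,\qquad
\bmm\xrightarrow{\ \mathrm{Id}\ }s\xrightarrow{\ M_s\ }\bn\xrightarrow{\ \mathrm{Id}\ }\bmm\quad(s\in\Sigma),\qquad
\bmm\xrightarrow{\ f^\top\ }\bo\xrightarrow{\ 1\ }\bi .
\]
Two banks are joined by at most one arc, counting both directions, and all column sums of the $\Gamma_e$ are at least $1$. Besides the core, there are \emph{chain} registers with values $z_0,\dots,z_L$, and \emph{rent} registers with values $g,g_0,\dots,g_L$. The moves are the following.
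\begin{itemize}
\item \emph{Transfers.} For an arc $e=(q,q')$ and a register $j$ of $q$, subtract $1$ from $y_j$ and add $\Gamma_e\gre_j$ to $y^{q'}$. If $e=(\bo,\bi)$, also subtract $1$ from $z_0$. The tests are $y\ge0$ on $q$ and $q'$, and $y\le0$ on the rest of the core.
\item \emph{Exchanges.} For distinct core registers $j,j'$, subtract $1$ from $y_j$ and add $2$ to $y_{j'}$.
\item \emph{Links.} For $1\le i\le L$, add $1$ to $z_{i-1}$ and subtract $\theta_i$ from $z_i$. The test is $z_{i-1}\le0$.
\item \emph{Refund.} Add $1$ to $z_L$ and subtract $1$ from $y^\bi$. The tests are $z_L\le0$, $y^\bi\ge0$, and $y\le0$ on the rest of the core.
\end{itemize}
Each of these moves also tests $g\le0$ if it changes a core register, and $g_i\le 0$ if it changes $z_i$. Finally, there are moves that test no rent register.
\begin{itemize}
\item \emph{Payments.} Subtract $1$ from $g$ and add $1$ to $y^\bi$, with the tests $y\ge0$ on the whole core. For each $i$, subtract $1$ from $g_i$, with the test $z_i\ge0$.
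\end{itemize}
To obtain integer effects, we multiply each effect by the least common denominator of its entries. This has no influence on the properties in Definition \ref{def:two}, so we ignore it when checking them. We set $\mbH_{a,b}=\mbH(\maG_{a,b})$.

The intended behavior is as follows. A unit of mass leaves $\bi$, runs the automaton on a word $u$, and returns to $\bi$ multiplied by $f\cdot M_u\iota$. The chain then refunds a fraction $\theta$ of it. Some word makes this loop a contraction if and only if $(1-\theta)\omega<1$, that is, $\theta>\theta^*$. The rents serve to exclude inputs that would remove mass by themselves.

\section{Necessary conditions of stability}
\label{sec:Ncond}

We start with the classical conservation equation, as found e.g.\ in \cite{CMVB,Mat26,NB26}.

\begin{proposition}
\label{prop:rates}
If $(\mbH,\Phi,\mu)$ is stable, then $X_n/n\to0$ a.s., and $\mu=\sum_{H\in\maH}\lambda_H\one_H$ for some numbers $\lambda_H>0$.
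\end{proposition}

\begin{proof}
The excursions from the empty buffer are i.i.d.\ with integrable lengths, which gives the first assertion. Let $\lambda_H$ be the mean number of matchings of $H$ in an excursion, divided by the mean length of an excursion. Wald's identity gives the equation. By simplicity, if the first arrivals are exactly the nodes of $H$, then $H$ is matched. So $\lambda_H>0$.
\end{proof}

Say that $H\in\maH$ is \emph{blocked} at $x\in\maX$ if it contains two distinct nodes, each of which forms a pair with some node of the support of $x$. Both classes are then absent from the buffer, so the next arrival cannot complete $H$. In $\mbH(\maG)$,
\begin{equation}
\label{eq:blocked}
H_v\mbox{ is blocked at $x$ if }|v_c|\ge2\mbox{ and }v_cZ_c(x)<0\mbox{ for some counter }c .
\end{equation}
The following criterion is in the spirit of the fluid criteria of \cite{Mey95,Dai96}.

\begin{proposition}
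\label{prop:barrier}
Let $F:\R^V\to\R$ be Lipschitz, homogeneous and positive somewhere on $\maX$, and let $p$ be a slope of $F$. Suppose that for some $\kappa>0$ and all $x\in\maX$ with $F(x)>0$,
\[
p(x)\cdot\mu\ge\kappa\qquad\mbox{and}\qquad p(x)\cdot\one_H\le0\quad\mbox{for all $H$ not blocked at $x$}.
\]
Then $(\mbH,\Phi,\mu)$ is unstable for every admissible $\Phi$.
\end{proposition}

\begin{proof}
Call \emph{fluid path} any $\maX$-valued path
\[
x(t)=x(0)+t\mu-\sum_Hm_H(t)\one_H,
\]
where each $m_H$ is Lipschitz, non-decreasing, null at $0$, and constant in a neighborhood of any time $t$ at which $H$ is blocked at $x(t)$. By assumption, $(F\circ x)'\ge\kappa$ almost everywhere on $\{F\circ x>0\}$. So $F(x(0))>0$ implies $F(x(t))\ge\kappa t$ for all $t$. We also have $\|x(t)\|\le\|x(0)\|+t$.

Choose $0<\kappa'<\kappa/2$ such that $F(x)>\kappa'\|x\|$ for some $x\in\maX$. The closed cone $\mathcal K=\{x\in\maX:F(x)\ge\kappa'\|x\|\}$ then contains integer points of arbitrarily large norm. Let $T\ge1$ be such that $\kappa T$ is at least three times the Lipschitz constant of $F$. Any fluid path started in $\mathcal K$ with norm $1$ satisfies
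\begin{equation}
\label{eq:fluid}
\|x(T)\|\ge3\qquad\mbox{and}\qquad F(x(T))\ge\frac\kappa2\|x(T)\|.
\end{equation}

Let $A_n\in\N^V$ count the first $n$ arrivals. We claim that there exist $\eta>0$ and $N_0$ with the following property: if $X_0\in\mathcal K$ has norm $N\ge N_0$, and $\|A_n-n\mu\|\le\eta N$ for all $n\le\lceil TN\rceil$, then $X_{\lceil TN\rceil}$ lies in $\mathcal K$ and has norm at least $2N$, whatever the matching decisions. If not, take counterexamples with $\eta\to0$ and $N\to\infty$, and rescale time and space by $N$. By the Arzel\`a--Ascoli theorem, the states and the numbers of matchings converge uniformly along a subsequence. The limit is a fluid path, because being blocked is an open condition on $\maX$. This contradicts (\ref{eq:fluid}).

By Kolmogorov's inequality, the condition on the arrivals fails with probability at most $C/N$, for a constant $C$. Start from an integer point of $\mathcal K$ of norm $N>\max(N_0,2C)$, and apply the claim repeatedly. With probability at least $1-\sum_{i\ge0}C/(2^iN)>0$, the condition never fails. The norm then at least doubles at each stage, in a time proportional to its current value, so $\limsup\|X_n\|/n>0$. As the starting point can be reached from $0$, Proposition \ref{prop:rates} rules out stability.
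\end{proof}

\section{Non-stabilizable hypergraphs}
\label{sec:instable}

\subsection{A non-degenerate example}
The following example is not used later, but it shows the mechanism in its simplest form.

\begin{proposition}
\label{prop:twelve}
Consider the hypergraph with nodes $s_i,t_i,t'_i$, $1\le i\le4$, and hyperedges
\[
\{s_i,t_i\},\qquad\{s_i,t'_i\},\qquad H_i=\{t_i,t'_i\}\cup\{s_j:j\ne i\},\qquad 1\le i\le4.
\]
It is simple, connected and non-degenerate, but it is not stabilizable.
\end{proposition}

\begin{proof}
Simplicity and connectedness are clear. Set $y_i(x)=x_{s_i}-x_{t_i}-x_{t'_i}$ and $z_i=\frac13\sum_{j\ne i}y_j$. The form $z_i$ equals $1$ on $\one_{H_i}$ and vanishes on the other eleven hyperedges. As the eight pairs are linearly independent, the hypergraph is non-degenerate.

Suppose that some model is stable. Then $z_i(\mu)>0$ for all $i$, by Proposition \ref{prop:rates}. The function $F=\min_iz_i$ is positive at $\sum_i\gre_{s_i}\in\maX$. If $x\in\maX$ and $F(x)=z_i(x)>0$, then
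\[
x_{s_i}\ge y_i(x)=\sum_{j\ne i}z_j(x)-2z_i(x)\ge z_i(x)>0,
\]
so $H_i$ is blocked. Proposition \ref{prop:barrier} applies with $p(x)=z_i$, a contradiction.
\end{proof}

\subsection{Obstructed systems}
A move edge can only sense the main counters $Z_{j,0}$, and these differ from the $Y_j$ when the auxiliary counters are not null. The point of the next proof is that any stabilizing measure must push the auxiliary counters upwards, whereas a move edge is blocked when one of its auxiliary counters is positive.

\begin{proposition}
\label{prop:obstructed}
If $\maG$ is obstructed, then $\mbH(\maG)$ is not stabilizable.
\end{proposition}

\begin{proof}
Suppose that $(\mbH(\maG),\Phi,\mu)$ is stable. By Proposition \ref{prop:rates}, $D:=Z(\mu)$ is a combination of all the cleaning and move vectors with positive coefficients. We first show that
\begin{equation}
\label{eq:auxdrift}
D_{j,l}\ge0\qquad\mbox{for all $j\in J$ and }l=1,2,3 .
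\end{equation}
Fix $j$. The entries $(j,1)$ and $(j,2)$ are equal in every vector of the family, except for the vector $\alpha_1$ of $j$, where the first is larger. Hence $D_{j,1}>D_{j,2}$.

Suppose that $D_{j,2}<0$, and let $F=\min(-Z_{j,2},\,Z_{j,1}-Z_{j,2})$. Where $F>0$, the cleaning edges of $j$ are blocked, by (\ref{eq:blocked}). If $Z_{j,1}\le0$, the minimum is attained by $Z_{j,1}-Z_{j,2}$, which vanishes on all other hyperedges. If $Z_{j,1}>0$, it is attained by $-Z_{j,2}$. The edges of the moves involving $j$ are then blocked too, and $Z_{j,2}$ vanishes on the remaining hyperedges. Both forms are positive at $\mu$, so Proposition \ref{prop:barrier} contradicts stability. Thus $D_{j,1}>D_{j,2}\ge0$.

If $D_{j,3}<0$, take $F=\min(Z_{j,1},-Z_{j,3})$. Where $F>0$, every $H_v$ having a port in a counter of $j$ is blocked, and we get the same contradiction. This proves (\ref{eq:auxdrift}).

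By (\ref{eq:Y}), $d:=Y(\mu)$ has the form $-\sum\lambda_hw_h$ with all $\lambda_h>0$. Let $F,p,\kappa$ be given by Definition \ref{def:two} for this $d$, and let $C$ bound all the $|p(y)\cdot w_h|$. Set
\[
\widehat F(x)=F(Y(x))+C\sum_{c\ \mathrm{auxiliary}}\min(Z_c(x),0).
\]
This function is positive somewhere on $\maX$, and $\widehat F(x)>0$ implies $F(Y(x))>0$. By Lemma \ref{lem:slope} applied to the second term, it has the slope $\widehat p$ given by
\[
\widehat p(x)\cdot x'=p(Y(x))\cdot Y(x')+C\sum_{c\ \mathrm{auxiliary},\ Z_c(x)<0}Z_c(x').
\]
Let $x\in\maX$ with $\widehat F(x)>0$. From (\ref{eq:auxdrift}) we get $\widehat p(x)\cdot\mu\ge\kappa$. Now let $H$ be a hyperedge that is not blocked at $x$.
\begin{itemize}
\item If $H$ is a pair, then $\widehat p(x)\cdot\one_H=0$.
\item If $H$ is a cleaning edge of $j$, then $\delta_j(x)\ge0$, so again $\widehat p(x)\cdot\one_H=0$.
\item If $H$ is the edge of a move $h$, then $\delta_j(x)\le0$ and $\sigma_{h,j}Z_{j,0}(x)\ge0$ for all $j$ involved in $h$. If one of these $\delta_j(x)$ is non-zero, then $\widehat p(x)\cdot\one_H\le C-2C\le0$. Otherwise $Y_j(x)=Z_{j,0}(x)$ for all involved $j$. Then $h$ is enabled at $Y(x)$, and $\widehat p(x)\cdot\one_H=-p(Y(x))\cdot w_h\le0$.
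\end{itemize}
Proposition \ref{prop:barrier} yields a contradiction.
\end{proof}

\subsection{Below the threshold}

\begin{proposition}
\label{prop:below}
If $\theta=2^a3^{-b}\le\theta^*$, then $\maG_{a,b}$ is obstructed.
\end{proposition}

\begin{proof}
The assumption reads $(1-\theta)\omega\ge1$. Let $d=-\sum\lambda_hw_h$ with all $\lambda_h>0$. Only the payments change the rent registers, so $d$ is positive on each of these registers.

Suppose that $d_j<0$ for a core register $j$, and take $F=\min(g,-y_j)$. Where $F>0$, no enabled move changes $g$ or $y_j$, so $F$ has the required properties. The same argument with $\min(g_i,-z_i)$ applies if $d$ is negative on a chain register. We may therefore assume that $d\ge0$.

\medskip
(i) \emph{Weights on the core.} Let $\maU\subset[1,2]^k$ be the closure of $\{M_u^\top f:u\in\Sigma^*\}$. Put $\maU_\bi=\{\omega\}$, $\maU_\bo=\{1\}$, and $\maU_q=\maU$ for the other banks. For an arc $e=(q,q')$, call a couple of weight vectors $(\varphi,\varphi')$ on $q$ and $q'$ \emph{safe} if
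\[
\varphi\le\Gamma_e^\top\varphi'\quad\mbox{when }e\ne(\bo,\bi),\qquad\quad\varphi\le\varphi'-\theta\omega\quad\mbox{when }e=(\bo,\bi).
\]
Write $\mathbf 2$ for a vector whose entries all equal $2$. For every arc $(q,q')$:
\begin{itemize}
\item[(a)] for each $\varphi'\in\maU_{q'}$ there is $\varphi\in\maU_q$ such that $(\varphi,\varphi')$ is safe;
\item[(b)] for each $\varphi\in\maU_q$ the couple $(\varphi,\mathbf 2)$ is safe.
\end{itemize}
For $(\bo,\bi)$, both follow from $1\le\omega-\theta\omega$. For $(\bi,\bmm)$, (a) is the inequality $\omega\le\iota\cdot\varphi'$, which holds by definition of $\omega$. For the remaining arcs, $\varphi=\Gamma_e^\top\varphi'$ belongs to $\maU$. Finally, (b) holds for $e\neq(\bo,\bi)$ because the column sums of $\Gamma_e$ are at least $1$.

Let $\maP$ be the compact set of the following weight vectors $\pi$ on the core:
\begin{itemize}
\item the vector $\mathbf 2$;
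\item those equal to $2$ outside one bank $q$, with $\pi^q\in\maU_q$;
\item those equal to $2$ outside the ends of one arc $(q,q')$, with $(\pi^q,\pi^{q'})$ a safe element of $\maU_q\times\maU_{q'}$.
\end{itemize}
Set $F_0(y)=\min_{\pi\in\maP}\pi\cdot y$, a function of the core registers only.

\medskip
(ii) \emph{Choice of a slope.} We claim that if $F_0(y)>0$, there is a vector $p$ on the core with entries in $[1,2]$ such that:
\begin{itemize}
\item $p$ agrees with a minimizer on the non-zero coordinates of $y$;
\item $(p^q,p^{q'})$ is safe for every arc $(q,q')$ along which transfers are enabled at $y$;
\item $p^\bi=\omega$ if the refund is enabled at $y$.
\end{itemize}
If neither a transfer nor the refund is enabled, any minimizer will do. Otherwise, let $S$ be the set of banks containing a positive coordinate of $y$. It is non-empty since $F_0(y)>0$. The tests imply that $S$ has at most two elements and that $y\ge0$ on these banks, while $y\le0$ on the others. Take a minimizer $\pi$ and reset it to $2$ outside $S$. It remains in $\maP$, and it remains a minimizer.

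Suppose that $S=\{q\}$. If $\pi^q\notin\maU_q$, then $\pi^q=\mathbf 2$, and we lower it to any element of $\maU_q$. This does not increase $\pi\cdot y$. The arcs with enabled transfers join $q$ to distinct banks, on which $y$ vanishes. We obtain $p$ from $\pi$ by keeping the weights $\mathbf 2$ on such a bank if it is the head of the arc, and by using the weights given by (a) if it is the tail. By (a) and (b), all these arcs carry safe couples. The refund can be enabled only if $q=\bi$, and then $p^\bi=\omega$.

Suppose that $S$ has two elements. The refund is then disabled, and transfers are enabled only along the arc $(q,q')$ joining these two banks. If $\pi$ is of the third kind in the definition of $\maP$, for this arc, its couple is safe. If $\pi^q\in\maU_q$ and $\pi^{q'}=\mathbf 2$, it is safe by (b). In the remaining case $\pi^q=\mathbf 2$. We then lower $\pi^{q'}$ to an element of $\maU_{q'}$, if it is not one already, and lower $\pi^q$ to the vector given by (a). The result is a minimizer with a safe couple. The claim is proved.

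\medskip
(iii) \emph{Conclusion.} Put $\omega_i=\omega\,\theta_{i+1}\cdots\theta_L$, so that $\omega_0=\theta\omega$ and $\omega_L=\omega$, and define
\[
F=F_0+g+\sum_{i=0}^L\omega_i\min(z_i,0).
\]
It is positive when $g=1$ and all other registers vanish. On the core, let $p$ be the vector of (ii) if $F_0>0$, and any minimizer otherwise. Give weight $1$ to $g$ and weight $0$ to the $g_i$. Give $z_i$ the weight $\omega_i$ if $z_i\le0$, and $0$ otherwise. By Lemma \ref{lem:slope} this is a slope of $F$. Since $p\ge0$ and $d\ge0$, we have $p\cdot d\ge d_g>0$.

It remains to check that $p\cdot w_h\ge0$ when $F>0$ and $h$ is enabled. For payments and exchanges, this holds because the core weights lie in $[1,2]$. For the $i$-th link, $p\cdot w_h\ge\omega_{i-1}-\theta_i\omega_i=0$. If a transfer or the refund is enabled, then $g\le0$, so $F_0\ge F>0$ and (ii) applies. For a transfer, the inequality follows from safety, as the weight of $z_0$ is at most $\theta\omega$. For the refund, $p\cdot w_h=\omega_L-\omega=0$.
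\end{proof}

\section{Stable systems}
\label{sec:stable}

\subsection{Drainable systems}
We now turn strict paths into a stable model. The difficulty is that a greedy policy cannot refuse a hyperedge that it does not want. We deal with this by making two ports of each $H_v$ rare. If their rate is $\rho$, the hyperedge can be matched deliberately at a rate of order $\rho$, whereas it is imposed at a rate of order at most $\rho^2$. The drift to be compensated will be of order $\rho^{3/2}$.

\begin{theorem}
\label{thm:drainable}
If $\maG$ is drainable, then $(\mbH(\maG),\Phi,\mu)$ is stable for some measure $\mu$ and some deterministic policy $\Phi$ that depends only on the class-content and the incoming class.
\end{theorem}

\begin{proof}
Fix a closed ball $\mathcal B\subset U$ of positive radius, with center $d$. We use two small parameters $\rho$ and $\nu\le\rho^2$, with $\nu$ chosen after $\rho$. The letter $C$ denotes constants that depend only on $\maG$ and $\mathcal B$.

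\medskip
\emph{The measure.} In each $H_v$ we distinguish two ports, its \emph{keys}. For a cleaning edge of $j$, these are two of its ports in the counter $(j,1)$. For a move edge, they are its two ports in the main counter of one register tested by the move. Give mass $\rho$ to each key of a cleaning edge, mass $\nu$ to each key of a move edge, and mass $\beta=1/(4|V|)$ to every other port. Give the free nodes masses at least $\beta$, so that $\mu$ is a probability measure and
\begin{equation}
\label{eq:mu}
\delta_j(\mu)=\rho^{3/2}\,(7,6,7)\quad(j\in J),\qquad Y(\mu)=\nu^{3/2}d .
\end{equation}
This is possible for small $\rho$. Indeed, (\ref{eq:mu}) prescribes a small value $D$ for $Z(\mu)$. Start with mass $\beta$ on the free nodes, and correct each counter on one of its free nodes. The total mass used is at most $1/2+\|D\|$, and the remainder is spread evenly over the free nodes.

\medskip
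\emph{The strategy.} We verify the assumption of Lemma \ref{lem:strategy}, starting from a state of norm $N$. At any time, some hyperedges are \emph{requested}: at most one cleaning edge per register, and at most one move edge. Requests of cleaning edges are revised only at the beginning of successive blocks of $B=\lceil\rho^{-2}\rceil$ steps, as explained in (ii). Requests of move edges change a bounded number of times, as explained in (iv).

While a hyperedge is requested, one stored item of each of its two key classes is \emph{reserved}, as soon as there is one. All other stored keys are \emph{loose}. An incoming item is treated as follows.
\begin{itemize}
\item If it completes a requested hyperedge, that hyperedge is matched, using the reserved keys.
\item Otherwise it is matched in a pair, if possible. Its partner is a loose key if there is one, and failing that, an unreserved item if there is one.
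\item Otherwise, if it completes some $H_v$, this matching is compulsory. We call it an \emph{accident}.
\end{itemize}
This strategy is greedy. A counter holds at most two reserved items, so a reserved key is never paired while its counter holds at least three items.

The round will end before a deterministic time $t_2=O(N)$. We write $o(N)$ for any term whose supremum over the times considered, divided by $N$, tends to $0$ in probability as $N\to\infty$. The convergence is uniform in the initial state, the other parameters being fixed. By Doob's inequality, martingales started at $0$ with bounded increments are $o(N)$. So a sum of bounded adapted variables over any time interval differs from the sum of their conditional means by $o(N)$.

\medskip
(i) \emph{Accidents are rare.} Fix a counter containing keys, and let $\zeta\in\{\rho,\nu\}$ be their common mass. Let $K_n$ be the number of loose keys in this counter at time $n$. Let $W$ be the number of requests withdrawn during $(s,t]$, for hyperedges having their keys in it. The process $K$ increases only at arrivals of keys, by one, and at withdrawals, by at most two. When $K_n>0$, an arrival of the free node of the opposite side decreases it by one. Hence
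\begin{equation}
\label{eq:K}
K_t+\beta\,\#\{n\in[s,t):K_n>0\}\le K_s+2W+C\zeta(t-s)+o(N).
\end{equation}
Count an incoming key that causes an accident as loose just before the matching. Then each accident with keys in this counter decreases $(K-1)^+$ by at least one. This quantity increases only at withdrawals, or when a key arrives while $K>0$. So the number of these accidents during $(s,t]$ is at most
\begin{multline}
\label{eq:accidents}
K_s+2W+C\zeta\,\#\{n\in[s,t):K_n>0\}+o(N)\\
\le C\bigl(K_s+W+\zeta^2(t-s)\bigr)+o(N).
\end{multline}
For cleaning edges $W\le\rho^2(t-s)+1$, and for move edges $W$ is bounded. Apply (\ref{eq:K}) from the last zero of $K$ before $t$, or from time $0$ if there is none. For small $\rho$, we obtain that $K_t=o(N)$ for $t\ge t_0:=\lceil 2N/\beta\rceil$.

Call \emph{disturbance} any accident of a cleaning edge, and any matching of a move edge, requested or not. Matchings of move edges consume keys of mass $\nu\le\rho^2$. Therefore, for $t_0\le s\le t$,
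\begin{equation}
\label{eq:disturb}
\#\{\mbox{disturbances in }(s,t]\}\le C\rho^2(t-s)+o(N).
\end{equation}

\medskip
(ii) \emph{The auxiliary counters stay small.} Let $\bar\alpha_l\in\R^3$ consist of the last three entries of $\alpha_l$. These three vectors form a basis, with sum $\bar\alpha=(7,6,7)$. Choose $0<\vartheta_0<\vartheta<1$ such that all non-zero $x\in\R^3$ in the cone $\{x\cdot\bar\alpha\ge\vartheta_0|x||\bar\alpha|\}$ have positive coordinates, and set
\[
G(x)=|x|-\vartheta\,x\cdot\bar\alpha/|\bar\alpha|\ \ge(1-\vartheta)|x| .
\]
Outside that cone, $\nabla G\cdot\bar\alpha\le-(\vartheta-\vartheta_0)|\bar\alpha|$. Also, $\nabla G$ does not vanish, so if $\nabla G\cdot\bar\alpha_l\le0$ for all $l$, then $\nabla G\cdot\bar\alpha<0$. By compactness of the sphere, there is $\gamma>0$ such that every $x\ne0$ satisfies
\begin{equation}
\label{eq:alternative}
\nabla G(x)\cdot\bar\alpha\le-\gamma,\qquad\mbox{or}\qquad\min_ix_i\ge\gamma|x|\ \mbox{ and }\ \nabla G(x)\cdot\bar\alpha_l\ge\gamma\mbox{ for some }l .
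\end{equation}
Suppose that at the beginning of a block, $|\delta_j|\ge C_0B$ and the first alternative fails at $\delta_j$. We then request, throughout the block, the cleaning edge $l$ of $j$ given by the second alternative. In all other cases no cleaning edge of $j$ is requested. The constant $C_0$, which depends only on $\maG$, is chosen so that the three auxiliary counters of $j$ remain at least $3$ during a block with a request.

In such a block, the requested edge is matched at least $\rho B/C$ times on average. To see this, cut the block into intervals of length $\lceil1/\rho\rceil+r(\mbH(\maG))$. In each of them, with conditional probability at least $1/C$, both keys arrive during the first $\lceil1/\rho\rceil$ steps, and the next arrivals are the other ports of the edge, the port in $(j,0)$, if any, coming last. Reserved keys are not paired, and the ports in auxiliary counters find no partner for a pair. So on this event the edge is matched during the interval.

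Let $R=B^2$ and
\[
\Psi(\delta)=\Bigl(R^2+\sum_jG(\delta_j)^2\Bigr)^{1/2}.
\]
Since $G^2$ has a Lipschitz gradient, $\nabla\Psi$ is bounded by $C$ and is $(C/R)$-Lipschitz. Its $j$-th component is $(G(\delta_j)/\Psi)\nabla G(\delta_j)$. Over a block, the increment $\Delta$ of $\delta$ has norm at most $CB$, so $\Psi$ increases by at most $\nabla\Psi\cdot\Delta+C$. Each disturbance contributes at most $C$ to $\nabla\Psi\cdot\Delta$.

For small $\rho$, the contribution of the arrivals and of the requested cleanings in register $j$ has conditional mean at most
\[
C-\gamma\rho^{3/2}B\,G(\delta_j)/\Psi .
\]
If $|\delta_j|<C_0B$, this holds because $G(\delta_j)/\Psi\le C/B$. Otherwise it follows from (\ref{eq:mu}) under the first alternative in (\ref{eq:alternative}), and from $C\rho^{3/2}-\gamma\rho/C\le-\gamma\rho^{3/2}$ when there is a request. Moreover $\sum_jG(\delta_j)\ge\Psi/2$ when $\Psi>2R$.

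Write $\Psi_t=\Psi(\delta(X_t))$, and let $n(s,t)$ be the total length of the blocks included in $[s,t]$ that begin with $\Psi>2R$. Summing over blocks and using (\ref{eq:disturb}), we get for $t_0\le s\le t$,
\begin{equation}
\label{eq:Psi}
\Psi_t-\Psi_s\le C\rho^2(t-s)-\tfrac12\gamma\rho^{3/2}\,n(s,t)+o(N).
\end{equation}
We now fix $\rho$, small enough for all of the above and for $C\rho^2\le\gamma\rho^{3/2}/4$ to hold in (\ref{eq:Psi}). This choice does not depend on $\nu\le\rho^2$.

Apply (\ref{eq:Psi}) from the last beginning of a block in $[t_0,t]$ at which $\Psi\le2R$. If there is none, apply it from $t_0$, where $\Psi\le R+CN$. We find that
\begin{equation}
\label{eq:deltasmall}
\delta(X_t)=o(N)\qquad\mbox{for }t\ge t_0':=C\rho^{-3/2}N .
\end{equation}
Then (\ref{eq:Psi}) gives $n(s,t)\le(t-s)/2+o(N)$ for $t'_0\le s\le t$. Hence there is an integer $R'$, independent of $\nu$, such that at least $(t-s)/2-o(N)$ of the times in $[s,t]$ are \emph{calm}, meaning that all auxiliary counters are at most $R'$ in absolute value.

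\medskip
(iii) \emph{Requested moves are carried out.} Suppose that throughout an interval $[s,t]$ with $s\ge t_0'$, the edge of the move $h$ is requested and $\sigma_{h,j}Z_{j,0}\ge3$ for all tested $j$. We claim that for small $\nu$, the number $m$ of matchings of this edge during the interval satisfies
\begin{equation}
\label{eq:speed}
m\ge\nu(t-s)/8-o(N).
\end{equation}
Call a time \emph{armed} if both keys of the edge are reserved. At an unarmed time, a missing key arrives next with probability at least $\nu$. It is then matched in the edge, or reserved until the edge is matched. So $2m+2\ge\nu\,\#\{\mbox{unarmed times}\}-o(N)$.

At a calm armed time, consider the following word of arrivals: $R'$ copies of the negative free node of each auxiliary counter, then the ports of the edge other than its keys. The first part empties the positive sides of the auxiliary counters. None of the ports can then be paired, so the edge is matched by the end of the word. The length of this word is at most some $\ell$ independent of $h$ and $\nu$, and its probability is at least $\beta^\ell$. Treat each residue class of times modulo $\ell$ separately, and note that a matching is counted for at most $\ell$ starting times. This gives
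\[
m\ge(\beta^\ell/\ell)\,\#\{\mbox{calm armed times}\}-o(N).
\]
By (ii), either the unarmed times or the calm armed times number at least $(t-s)/4-o(N)$. So (\ref{eq:speed}) holds if $\nu\le\beta^\ell/\ell$.

\medskip
(iv) \emph{The round.} Let $T\ge1$ and $t_1=\lceil TN\nu^{-3/2}\rceil$, which exceeds $t_0$ and $t'_0$ for small $\nu$. No move edge is requested before $t_1$. By (\ref{eq:accidents}), move edges are matched at most $C(N+\nu^2t_1)+o(N)$ times up to $t_1$. With (\ref{eq:Y}) and (\ref{eq:mu}), this gives
\[
\Bigl\|\frac{Y(X_{t_1})}{TN}-d\Bigr\|\le\frac CT+C\nu^{1/2}+\frac{o(N)}N .
\]
Fix $T$ such that $C/T$ is less than half the radius of $\mathcal B$. For small $\nu$, the point $y=Y(X_{t_1})/(TN)$ lies in $\mathcal B$ with probability tending to one.

Every point of $\mathcal B$ is joined to a point of norm less than $1/(8T)$ by a strict path, described by a list $(h_1,\tau_1),(h_2,\tau_2),\dots$ of moves and amounts. The same list works for all nearby points. By compactness, finitely many lists suffice for $\mathcal B$. Moreover there exist $\Lambda\ge1$ and $0<\eta\le1/(8T)$, independent of $\nu$, such that the list assigned to any point of $\mathcal B$ satisfies $\sum_i\tau_i\le\Lambda$, and passes all its tests with margin $2\eta$.

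At time $t_1$, if $y\in\mathcal B$, we take the list assigned to $y$. We request the edge of $h_1$ until it has been matched $\lceil\tau_1TN\rceil$ times, then do the same with $h_2$, and so on. The round ends at the time $\tau$ when the list is completed, or at
\[
t_2=t_1+\lceil9\Lambda TN/\nu\rceil
\]
if this comes first or if $y\notin\mathcal B$.

By (\ref{eq:mu}) and (\ref{eq:accidents}), the arrivals and the accidents of $[t_1,t_2]$ displace $Y/(TN)$ by at most $C\Lambda\nu^{1/2}+o(N)/N$. Fix $\nu$ small enough for all of the above and for $C\Lambda\nu^{1/2}\le\eta/2$. With probability tending to one, $Y/(TN)$ then stays within distance $\eta$ of the corresponding point of the strict path until time $\tau$. By (\ref{eq:deltasmall}), $Z_{j,0}=Y_j+o(N)$, so the assumption of (iii) holds during each request. By (\ref{eq:speed}), the list is completed within $8\Lambda TN/\nu+o(N)$ steps, hence before $t_2$. At that time,
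\[
\|X_\tau\|=\|Z(X_\tau)\|=\|Y(X_\tau)\|+o(N)\le TN\Bigl(\frac1{8T}+\eta\Bigr)+o(N)\le\frac N4+o(N).
\]
In all cases $\|X_\tau\|\le N+t_2=O(N)$. Therefore $\mathbb E\|X_\tau\|\le N/2$ for all large $N$, uniformly in the initial state, and Lemma \ref{lem:strategy} concludes the proof.
\end{proof}

\subsection{Above the threshold}

\begin{proposition}
\label{prop:above}
If $\theta^*<\theta=2^a3^{-b}<1$, then $\maG_{a,b}$ is drainable.
\end{proposition}

\begin{proof}
As $(1-\theta)\omega<1$, there is a word $u$ whose cost $\chi=f\cdot M_u\iota$ satisfies $(1-\theta)\chi<1$. Let $U$ be the open positive orthant. Fix a point of $U$ and $\varepsilon>0$.

The payments are strictly enabled, and we use them to bring all rent registers to $-\varepsilon$. These registers are not changed again, so from now on all rent tests hold strictly. In particular, the exchanges are always available. The cone generated by their effects contains each $\gre_j$, so they allow us to add to the core any vector $x$ such that
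\begin{equation}
\label{eq:exchange}
\|x^+\|\ge2\|x^-\| .
\end{equation}
We use them to bring the core to $m\gre_\bi$, with $m$ as large as we wish.

We first describe a path on which the core tests hold in the weak sense and all other tests hold strictly. A \emph{tour} transfers the whole content of the core along $\bi\to\bmm$, then along $\bmm\to s\to\bn\to\bmm$ for each successive letter $s$ of $u$, and then along $\bmm\to\bo\to\bi$. This turns $m\gre_\bi$ into $\chi m\gre_\bi$ and lowers $z_0$ by $\chi m$. The tour continues with the links $1,\dots,L$ in turn, the $i$-th one being used until $z_{i-1}=-\varepsilon$. It ends with the refund, which is used until $z_L=-\varepsilon$.

In the first tour the $z_i$ are initially positive. For large $m$, each of them is pushed below $-\varepsilon$ in its turn, so the tour is feasible. The refund is less than $\theta\chi m$, so a positive mass remains in $\bi$. Every later tour starts with all $z_i=-\varepsilon$, and thus multiplies the mass in $\bi$ by exactly $(1-\theta)\chi$. After finitely many tours, this mass is less than $\varepsilon$.

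It remains to make the core tests strict. The core is tested only during finitely many \emph{stages}, each consisting of the transfers along one arc or of a refund. Let $\varepsilon'>0$. Before the $n$-th stage, we insert exchanges so that the difference from the path above becomes $-\varepsilon'$ on the core registers that this stage tests to be non-positive, and $C_n\varepsilon'$ on those that it tests to be non-negative. By (\ref{eq:exchange}), this is possible if the positive constants $C_n$ increase fast enough, independently of $\varepsilon'$. Keeping the same amounts for all other moves, we obtain a strict path. For small $\varepsilon'$, all coordinates of its endpoint are at most $2\varepsilon$ in absolute value.
\end{proof}

\subsection{Undecidability}
We can now state our main result.

\begin{theorem}
\label{thm:main}
There exist an integer $r_0$, a non-computable number $\theta^*\in(0,1)$, and an algorithm that maps any $a,b\in\N$ with $2^a<3^b$ to a simple, connected and non-degenerate hypergraph $\mbH_{a,b}$, of rank and degrees at most $r_0$, such that:
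\begin{itemize}
\item[(i)] if $2^a3^{-b}<\theta^*$, the model $(\mbH_{a,b},\Phi,\mu)$ is unstable for every admissible (greedy) policy $\Phi$ and every measure $\mu$ of full support;
\item[(ii)] if $2^a3^{-b}>\theta^*$, it is stable for some such $\mu$ and some deterministic admissible policy that depends only on the class-content and the incoming class.
\end{itemize}
\end{theorem}

\begin{proof}
The construction of Section \ref{subsec:family} uses only $a$, $b$ and the fixed rational data of Lemma \ref{lem:automaton}, so it is effective. The number $\theta^*=1-1/\omega$ is not computable.

The core does not depend on $(a,b)$. Each move involves a bounded number of registers, with bounded coefficients, and each register is involved in a bounded number of moves. So the hyperedges and the sides of the counters have bounded sizes, which bounds the rank and the degrees. The cleaning edge $\alpha_3$ of a register meets its four counters, and the moves connect all registers, so $\mbH_{a,b}$ is connected. The effects of the exchanges span the core coordinates. Adding the refund and the links gives the chain coordinates, and adding the payments gives the rents. So $\mbH_{a,b}$ is non-degenerate.

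Assertion (i) follows from Propositions \ref{prop:below} and \ref{prop:obstructed}, and (ii) from Proposition \ref{prop:above} and Theorem \ref{thm:drainable}.
\end{proof}

\begin{corollary}
\label{cor:undecidable}
Consider the class of simple, connected, non-degenerate hypergraphs of rank and degrees at most $r_0$. No algorithm decides whether a hypergraph of this class is stabilizable by a greedy policy. Moreover, any recursively enumerable family of non-stabilizable hypergraphs misses infinitely many non-stabilizable members of the class.
\end{corollary}

\begin{proof}
It suffices to prove the second assertion. The couples $(a,b)$ with $\theta^*<2^a3^{-b}<1$ can be enumerated, by searching for a word $u$ such that $(1-2^a3^{-b})\,f\cdot M_u\iota<1$. Suppose that a recursively enumerable family of non-stabilizable hypergraphs contains all but finitely many of the non-stabilizable $\mbH_{a,b}$. By Theorem \ref{thm:main}, the couples with $2^a3^{-b}<\theta^*$ can then be enumerated as well. Since $\log2/\log3$ is irrational, the numbers $2^a3^{-b}$ are dense in $(0,1)$. Running both enumerations, we could thus approximate $\theta^*$ from both sides to any accuracy, a contradiction.
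\end{proof}

\section{Conclusion and perspectives}
\label{sec:conclu}

We have shown that the characterization of stabilizable graphs in \cite{MM16} has no effective extension to the greedy model on hypergraphs. Conditions on ranks, degrees, transversals or cycles, such as those of \cite{RM21}, can certify that a hypergraph is not stabilizable, but by Corollary \ref{cor:undecidable} no effective collection of them covers all cases. The cause is the obligation to match. All the hypergraphs $\mbH_{a,b}$ are non-degenerate, so by \cite{Mat26,NB26} each of them supports a stable system as soon as idling is allowed.

Several questions remain open. Our constant $r_0$ depends on a universal counter machine, and we have not tried to make it small. Proposition \ref{prop:twelve} shows that non-degeneracy is already insufficient in rank $5$, and we do not know whether it is sufficient in ranks $3$ and $4$. Our constructions also rely on the coexistence of pairs and larger hyperedges, so they leave open whether every non-degenerate uniform hypergraph is stabilizable. Finally, the policy of Theorem \ref{thm:drainable} is tailored to the hypergraph. It would be interesting to know whether the existence of a stabilizing measure remains undecidable when the policy is prescribed to be Match the Longest or First Come, First Matched.

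\end{document}
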